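# Locally compact cones and the complexity of ℓ_p-stationarity, p > 2, for Euclidean Lipschitz functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be 1-Lipschitz on the Euclidean space $\mathbb R^n$, with $f(0)-\inf f\le 1$. By Ekeland's principle $f$ has small limiting subgradients. By a theorem of Kornowski and Shamir, exponentially many queries may be needed to come near a point carrying one. We show that this obstruction disappears when the subgradient is measured in $\ell_p$ with $p>2$. The paper contains:

- a randomized algorithm which, for fixed $p>2$ and $\varepsilon$, comes within $\delta$ of a point having a limiting subgradient of $\ell_p$-norm at most $\varepsilon$, from a number of function values polylogarithmic in $n$ and $1/\delta$;
- a lower bound for all local oracles, showing that for fixed $p>2$ and fixed small $\varepsilon,\delta$ the best exponent of $\log n$ is of order $\varepsilon^{-2p/(p-2)}$;
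- an effective fuzzy Fermat rule, in the Euclidean norm, for $f+\lambda\|\cdot\|_1$ with fixed $\lambda$;
- an effective metric inequality in Banach spaces, for locally compact cones whose test vectors are known and satisfy an upper $\ell_2$-estimate.

2020 *Mathematics Subject Classification.* Primary 49J52; Secondary 90C56, 90C60.

*Key words and phrases.* Locally compact cones, limiting subdifferential, Ekeland variational principle, metric inequality, oracle complexity.

## Introduction.

Three examples explain the problem studied here. We write $|\cdot|$ for the Euclidean norm and $\partial$ for the limiting subdifferential on $\mathbb R^n$, where it coincides with Ioffe's approximate subdifferential $\partial_A$. Let $\mathcal F(n,\Delta)$ be the class of functions $f:\mathbb R^n\to\mathbb R$ which are 1-Lipschitz for $|\cdot|$ and satisfy $f(0)-\inf f\le\Delta$.

An algorithm queries points one after another, possibly at random, and then returns a point. A *value oracle* answers the query $x$ by $f(x)$. A *local oracle* may give any information determined by the germ of $f$ at $x$, for instance the whole set $\partial f(x)$.

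**Example 1.** *(Metric inequalities).* Jourani [13, Theorem 2.8] proved that a weak-star closed cone $K^*$ in the dual of a Banach space $X$ is locally compact if and only if

$$K^*\subset\{x^*:\ \|x^*\|\le M\max_{i\le n}|\langle x^*,h_i\rangle|\}\tag{1.1}$$

for some $M$ and some $h_1,\dots,h_n\in X$. He used this to pass to finite dimensional subspaces, and he obtained metric inequalities through Ekeland's principle [10].

Here is a model statement of this kind. Let $\|h_i\|\le1$, let $\varphi\ge0$ be 1-Lipschitz on $X$, and suppose that

$$M\max_{i\le n}|\langle x^*,h_i\rangle|\ge1\quad\text{whenever }\varphi(x)>0,\ x^*\in\partial_A\varphi(x).\tag{1.2}$$

These subgradients lie in the cone on the right of (1.1), away from its vertex. Then $d(x,\{\varphi=0\})\le M\varphi(x)$. The number $n$ does not enter this inequality, but a grid search for a zero of $\varphi$ along the span of the $h_i$ has a cost exponential in $n$. Which of $n$ and $M$ really governs the cost?

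**Example 2.** *(Stationary points).* Call $x$ *$(\delta,\varepsilon)_p$-stationary* for $f$ if there are $y$ and $x^*\in\partial f(y)$ with

$$|y-x|\le\delta,\qquad \|x^*\|_p\le\varepsilon .$$

Kornowski and Shamir [17, Theorem 1] showed that for $p=2$ and small absolute constants $\delta,\varepsilon$, finding such a point for $f\in\mathcal F(n,1)$ requires a number of local queries exponential in $n$. See also [16].

The two usual ways around this result are to assume weak convexity [8], or to settle for a small *convex combination* of subgradients taken at different points (Goldstein stationarity). The latter can be found with a number of gradients independent of $n$ [9, 20, 22], or a number of values linear in $n$ [18]; see [15] for lower bounds. Convexification, however, loses the distinction between the limiting subdifferential and Clarke's. For instance, it accepts the origin for $t\mapsto\max(-|t|,-1)$.

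**Example 3.** *(Exact and fuzzy Fermat rules).* Let $\lambda=1/6$ and

$$f_j(x)=-\tfrac13\min\{1,\ (x_j-2|x-x_je_j|)_+\},\qquad K_j=\{x:\ x_j\ge2|x-x_je_j|\}.$$

Off $K_j$, all subgradients of $f_j+\lambda\|\cdot\|_1$ have norm at least $1/6$. At the points of $K_j$ with $x_j<1$, this function decreases along $e_j$ at rate $1/6$. So subgradients of norm less than $1/6$ occur only in $K_j\cap\{x_j\ge1\}$.

These $n$ sets are at mutual distance at least $1/\sqrt2$, and the sets $\{f_j\ne0\}$ are disjoint. Hence $Q$ values lead to within $1/4$ of the right set with probability at most $(Q+1)/n$ when $j$ is random. We shall see that the cost is far smaller if the two summands may be subdifferentiated at two nearby points, as in fuzzy calculus.

The main result concerns Example 2. Let $2<p\le\infty$, and put $\mu=2p/(p-2)$, with $\mu=2$ for $p=\infty$. Let $Q_p(n,\delta,\varepsilon)$ be the least number of queries with which some algorithm returns, for every $f\in\mathcal F(n,1)$, a $(\delta,\varepsilon)_p$-stationary point with probability at least $2/3$. We prove (Corollary 6.3) that *for fixed $p>2$, $\varepsilon\le1/100$, $\delta\le1/12$ and all large $n$,*

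$$(\log n)^{\frac12(44\varepsilon)^{-\mu}}\ \le\ Q_p(n,\delta,\varepsilon)\ \le\ (\log n)^{C\varepsilon^{-\mu}},\tag{1.3}$$

*where $C$ is an absolute constant. The upper bound uses only values, and the lower bound holds for every local oracle.*

No smoothness, regularity or sparsity of $f$ is assumed. The conclusion is about a single limiting subgradient and all $n$ of its coordinates. For fixed $p$ and $\varepsilon$, the dependence on $1/\delta$ is polylogarithmic as well (Corollary 5.3). Since the norm is weaker than the Euclidean one, our conclusion does not imply Goldstein stationarity with the same $\varepsilon$, nor is it implied by it.

The upper bound follows from an effective fuzzy Fermat rule for $f+\lambda\|\cdot\|_1$ (Theorem 5.2). That rule also answers the question of Example 1. If the $h_i$ are known and satisfy an upper $\ell_2$-estimate, as orthonormal vectors do, then a zero of $\varphi$ can be approached to a fixed relative accuracy with $(2M\log 2n)^{O(M^2)}$ values (Theorem 7.1). The order $M^2$ of the exponent of $\log n$ is optimal.

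Bounds logarithmic in $n$ for value oracles were known for smooth functions under sparsity assumptions [4, 21]. We know of no earlier bound of the type (1.3) for general Lipschitz functions.

The upper bound rests on two facts. First, at a suitably randomized base point a Lipschitz function is insensitive to spread-out perturbations, except with exponentially small probability (Section 3). This allows many coordinates to be tested at once (Section 4). Second, in a nested variational principle with an $\ell_1$ term, only boundedly many scales can be undergoing a revision at the same time (Section 5).

Several devices are borrowed. Accumulated penalties come from Borwein and Preiss [2], and slopes that grow slightly from scale to scale from the trapping algorithms of [3, 11]. Hashing and digit-by-digit identification of a coordinate come from [6, 7]. Exponential test functions in Poincaré-type inequalities appear in [1]. The lower bound uses chains of hidden variables as in [5] and hidden descent channels as in [17].

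As to notation, $B(x,r)$ is the closed ball, $t_+=\max(t,0)$, and $C$ denotes absolute constants which may vary. A vector is *$s$-sparse* if it has at most $s$ nonzero coordinates. All algorithms are assumed measurable. For locally Lipschitz functions on $\mathbb R^n$ we use the following facts from [19].

- The elements of $\partial f(x)$ are the limits of Fréchet subgradients at points tending to $x$. Their norm is at most the Lipschitz constant.
- For convex $f$, $\partial f$ is the subdifferential of convex analysis.
- If $f_1+f_2$ has a local minimum at $x$, then $0\in\partial f_1(x)+\partial f_2(x)$.

## 2. Sparse minimizers and the fuzzy Fermat rule

In Sections 2, 4 and 5 we fix $f\in\mathcal F(n,\Delta)$, $0<\varepsilon\le\lambda\le1/2$, $\delta>0$ and $0<\alpha\le1/2$. Put

$$\ell=\log\frac{3n(1+\Delta/\delta)}{\alpha},\qquad P=\frac\ell\varepsilon,\qquad s=\Big\lceil\frac4{\lambda^2}\Big\rceil,\qquad \kappa=\frac{\varepsilon}{4\sqrt s},\tag{2.1}$$

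$$K=\Big\lceil\frac{8s}\kappa\Big\rceil,\qquad \sigma=\frac{\delta}{4(n+\ell)},\qquad \gamma=\frac\sigma K,\qquad r_0=\frac{\kappa\sigma}2 .$$

Then $P\ge2$ and $\kappa\le\lambda/2$. Call a quantity *moderate* if it is at most $P^C$. The numbers $s$, $1/\kappa$, $K$, $\log n$, $\log(1/\alpha)$ and $\log((\Delta+\delta)/\gamma)$ are moderate. Let $\Gamma=\gamma\mathbb Z^n$, and let $\Gamma_s$ be the set of its $s$-sparse points.

Fix for the moment a vector $z$ with $|z|\le\delta/2$. A function $G$ is *admissible* if

$$G(x)=f(z+x)+\lambda\|x\|_1+\psi(x),$$

where $\psi$ is a known convex function which is $\kappa$-Lipschitz for $\|\cdot\|_1$. Such a $G$ is 2-Lipschitz for $\|\cdot\|_1$, and each of its values costs one value of $f$.

**Lemma 2.1.** *Let $G$ be admissible and let $S\subset\operatorname{supp}x$ have more than $s$ elements. Let $x'$ be obtained from $x$ by moving each coordinate in $S$ towards zero by the same amount $t$, where $0<t\le\min_{i\in S}|x_i|$. Then $G(x')<G(x)$.*

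**Proof.** If $S$ has $k$ elements, then $G(x')-G(x)\le t\sqrt k-(\lambda-\kappa)tk\le t\sqrt k\,(1-\lambda\sqrt k/2)<0$. ∎

Repeating this with $S=\operatorname{supp}x$ and $t=\gamma$ turns any point of $\Gamma$ into a point of $\Gamma_s$, without increasing $G$ and without any query. We call this operation *shrinking*.

For $a\in\Gamma_s$, let $\mathcal N(a)$ be the finite set of those $x\in\Gamma$ which satisfy $\|x-a\|_\infty\le\sigma$ and have at most $s$ nonzero coordinates outside $\operatorname{supp}a$. We say that $a$ is *improvable* for $G$ if

$$\min_{\mathcal N(a)}G\le G(a)-r_0 .$$

**Proposition 2.2.** *Suppose that $G$ is admissible and that $a\in\Gamma_s$ is not improvable for $G$. Then there are $y,y'\in B(a,\delta)$ such that*

$$d\big(0,\ \partial f(y)+\lambda\,\partial\|\cdot\|_1(y')\big)\le\varepsilon,\tag{2.2}$$

*the distance being Euclidean.*

**Proof.** Let $v$ minimize $G(a+v)+\kappa\|v\|_1$ on $\{\|v\|_1\le\sigma\}$. By Lemma 2.1, $\operatorname{supp}v\setminus\operatorname{supp}a$ has at most $s$ elements. Thus $v$ and $a+v$ are $2s$-sparse.

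Suppose that $\|v\|_1=\sigma$. Round the coordinates of $v$ towards zero to get $u\in\Gamma$. Then $a+u\in\mathcal N(a)$ and

$$G(a+u)\le G(a+v)+4s\gamma\le G(a)-\kappa\sigma+\kappa\sigma/2,$$

contrary to the hypothesis. So $v$ is an unconstrained local minimizer.

Put $y=z+a+v$ and $y'=a+v$. Both lie in $B(a,\delta)$. The sum rule gives $x^*\in\partial f(y)$ and $w\in\partial\|\cdot\|_1(y')$ with $\|x^*+\lambda w\|_\infty\le2\kappa$. Whenever $y'_i=0$ and $|x_i^*|\le\lambda$, replace $w_i$ by $-x_i^*/\lambda$. The new $w$ still belongs to $\partial\|\cdot\|_1(y')$. As $|x^*|\le1$, the vector $x^*+\lambda w$ now has at most $2s+\lambda^{-2}\le4s$ nonzero coordinates. Its Euclidean norm is therefore at most $4\kappa\sqrt s=\varepsilon$. ∎

Two difficulties remain. The set $\mathcal N(a)$ has about $n^s$ points, and a descent by steps of size $r_0$ may take $\Delta/r_0$ steps. Sections 3 and 4 remove the first difficulty, and Section 5 the second.

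## 3. A stability property of Lipschitz functions

The perturbation $\xi$ in the next theorem may have a very large norm. Only its one-dimensional marginals are assumed small.

**Theorem 3.1.** *Let $F:\mathbb R^n\to\mathbb R$ be 1-Lipschitz, let $q>0$, and let $\xi$ be a random vector with $\mathbb E\langle k,\xi\rangle^2\le q|k|^2$ for all $k\in\mathbb R^n$. Put*

$$I(z)=\Big(\mathbb E\min\{|F(z+\xi)-F(z)|^2,\,1\}\Big)^{1/2}.$$

*Let $\nu$ be the probability measure with density proportional to $e^{-|z|}$. Then for $\tau\ge30\sqrt q$,*

$$\nu\{I>\tau\}\le\exp\Big(-\frac{\tau^2}{30\sqrt q}\Big).$$

**Proof.** For a complex function $H$ in the Sobolev space $W^{1,2}(\mathbb R^n)$, Plancherel's theorem and the inequality $|e^{it}-1|\le|t|$ give

$$\mathbb E\int|H(z+\xi)-H(z)|^2dz\le q\int|\nabla H|^2dz.\tag{3.1}$$

By Minkowski's inequality $I$ is 2-Lipschitz, and $0\le I\le1$. Set

$$\beta=\frac{\tau}{30\sqrt q}\ge1,\qquad w(z)=e^{\beta I(z)-|z|/2},\qquad H_\omega=w\,e^{i\omega F}\quad(\omega\in\mathbb R).$$

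Then $H_\omega\in W^{1,2}$ and $|\nabla H_\omega|^2\le((2\beta+\frac12)^2+\omega^2)w^2$ almost everywhere. Since $w=|H_\omega|$,

$$w(z)\,|e^{i\omega F(z')}-e^{i\omega F(z)}|\le|H_\omega(z')-H_\omega(z)|+|w(z')-w(z)|\le2|H_\omega(z')-H_\omega(z)|.$$

For a standard Gaussian $\omega$ we have $\mathbb E|e^{i\omega t}-1|^2=2(1-e^{-t^2/2})\ge\frac34\min(t^2,1)$. Apply (3.1) to $H_\omega$ and average over $\omega$. This gives

$$\frac34\int w^2I^2\le4q\big((2\beta+\tfrac12)^2+1\big)\int w^2\le32q\beta^2\int w^2 .$$

Hence $\int w^2I^2\le\frac{\tau^2}{16}\int w^2$. Put $Z=\int e^{2\beta I}d\nu$. Chebyshev's inequality yields

$$\int_{\{I>\tau/2\}}e^{2\beta I}d\nu\le Z/4 .$$

It follows that $Z\le e^{\beta\tau}+Z/4$, and then that $e^{2\beta\tau}\nu\{I>\tau\}\le Z/4\le e^{\beta\tau}/3$. ∎

The exponential form of this bound matters. It lets one base point serve for all the sparse points that an adaptive algorithm might visit.

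## 4. Detection of sparse descent directions

Label the coordinates by distinct binary words of length $D=\lceil\log_2n\rceil$. Let $0<q\le1/(2s)$; its value is chosen in Lemma 4.1.

Let $\xi$ have independent coordinates. Each equals $0$ with probability $1-q$, and is otherwise uniform on $\{\pm\gamma,\pm2\gamma,\dots,\pm K\gamma\}$. Independently, give each coordinate a uniform random colour in $\{1,\dots,s\}$. For a colour $c$ and a position $d\le D$, let $\xi^{c,d}$ be obtained from $\xi$ by setting to zero the coordinates of colour $c$ whose $d$-th digit is $0$.

We call $\xi$ and the $\xi^{c,d}$ the *probes*. There are $1+sD$ of them. Each has independent symmetric coordinates of variance at most $q\sigma^2$.

Let $Y$ be the set of $2s$-sparse $y\in\Gamma$ with $\|y\|_\infty\le(\Delta+\delta)/\lambda+\sigma$. Put

$$t_0=\frac{\lambda\gamma}{10},\qquad \pi_0=\frac1{4(1+sD)}.$$

We say that $z$ is *good* if $|z|\le\delta/2$ and, for every $y\in Y$ and every probe $\zeta$,

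$$\mathbb P_\zeta\big\{|f(z+y+\zeta)-f(z+y)|>t_0\big\}\le\pi_0.\tag{4.1}$$

**Lemma 4.1.** *One can choose $q$, independently of $f$ and with $1/q$ moderate, so that a random $z$ with density proportional to $e^{-|z|/\sigma}$ is good with probability at least $1-2\alpha/3$.*

**Proof.** The variable $|z|/\sigma$ has the Gamma distribution with shape $n$, so $\mathbb Ee^{|z|/(2\sigma)}=2^n$. Hence $\mathbb P\{|z|>\delta/2\}\le2^ne^{-n-\ell}\le\alpha/3$.

Put $\tau=(t_0/\sigma)\sqrt{\pi_0}$. Apply Theorem 3.1 to $F(x)=f(\sigma x+y)/\sigma$ and to the vector $\zeta/\sigma$. Since $t_0\le\sigma$, Chebyshev's inequality shows that (4.1) holds when $I(z/\sigma)\le\tau$. It is therefore enough to have

$$q\le\frac1{2s},\qquad 30\sqrt q\le\tau,\qquad (1+sD)\,\#Y\,\exp\Big(-\frac{\tau^2}{30\sqrt q}\Big)\le\frac\alpha3 .$$

Now $\#Y\le\big(n(2(\Delta+\delta)/(\lambda\gamma)+2K+1)\big)^{2s}$. Thus $\log\#Y$ is moderate, and so is $1/\tau$. The three conditions can be met with $1/q$ moderate. ∎

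Given an admissible $G$ and $a\in\Gamma_s$, a *trial* consists of the following steps.

1. Choose $x^\circ$ uniformly among the points of $\mathcal N(a)$ supported in $\operatorname{supp}a$. Draw new probes.
2. Query $f(z+x^\circ+\zeta)$ for each probe $\zeta$.
3. For each colour $c$ form a word $j_c$. Its $d$-th digit is $1$ if $|f(z+x^\circ+\xi^{c,d})-f(z+x^\circ+\xi)|\le2t_0$, and $0$ otherwise.
4. For $k=0,\dots,s$, evaluate $G$ at $x^\circ+\sum_{c\le k}\xi_{j_c}e_{j_c}$, provided this is a well defined point of $\mathcal N(a)$.

The trial *succeeds* if one of the values found in step 4 is at most $G(a)-r_0$. A trial uses a moderate number of values of $f$.

**Proposition 4.2.** *Let $z$ be good and let $G$ be admissible. Let $a\in\Gamma_s$ be improvable for $G$, with $\lambda\|a\|_1\le\Delta+\delta$. Then a trial succeeds with probability at least*

$$p_0=\frac12\Big(\frac{q}{2K(2K+1)s}\Big)^s\ge P^{-Cs}.$$

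**Proof.** Note that $\mathcal N(a)\subset Y$. Let $\bar x$ minimize $G$ on $\mathcal N(a)$, and write $S=\operatorname{supp}\bar x\setminus\operatorname{supp}a=\{i_1,\dots,i_k\}$, where $k\le s$.

Let $\bar x^c$ be $\bar x$ with the coordinate $i_c$ set to zero. This point is in $\mathcal N(a)$, so $G(\bar x^c)\ge G(\bar x)$. On passing from $\bar x$ to $\bar x^c$, the function $\lambda\|\cdot\|_1+\psi$ decreases by at least $(\lambda-\kappa)\gamma\ge5t_0$. Therefore

$$f(z+\bar x^c)\ge f(z+\bar x)+5t_0,\qquad c=1,\dots,k.\tag{4.2}$$

Let $E$ be the event that $x^\circ$ is the restriction of $\bar x$ to $\operatorname{supp}a$ and that, for every $c\le k$, the coordinate $i_c$ has colour $c$ and $\xi_{i_c}=\bar x_{i_c}$. Then $\mathbb P(E)\ge2p_0$.

For a probe $\zeta$, let $\tilde\zeta$ be $\zeta$ with its coordinates in $S$ set to zero. On $E$ we have $x^\circ+\zeta=y_\zeta+\tilde\zeta$. Here $y_\zeta=\bar x^c$ if $\zeta=\xi^{c,d}$, $c\le k$ and the $d$-th digit of $i_c$ is $0$. In all other cases $y_\zeta=\bar x$.

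The vector $\tilde\zeta$ is independent of $E$. Its law is that of $\zeta$ conditioned to vanish on $S$, an event of probability at least $1-sq\ge1/2$. By (4.1), with conditional probability at least $1-2\pi_0(1+sD)=1/2$ given $E$, all probes satisfy

$$|f(z+x^\circ+\zeta)-f(z+y_\zeta)|\le t_0 .$$

Assume this, and let $c\le k$. The difference examined in step 3 is at most $2t_0$ when the $d$-th digit of $i_c$ is $1$. By (4.2), it is at least $3t_0$ when this digit is $0$. So $j_c=i_c$ for all $c\le k$, and $\bar x$ is among the points of step 4. ∎

## 5. An effective variational principle

Let $J$ be the least positive integer with $2^Jr_0>\Delta+\delta$, and put

$$\theta=\kappa/J,\qquad b=\lceil8s/\theta\rceil,\qquad r_j=b^jr_0,\qquad L=(J+1)(1+Jb)^{3s}.$$

The numbers $J$ and $b$ are moderate, so $L\le P^{Cs}$.

For $a\in\Gamma_s$ and $j\ge1$, let $\eta_j$ be the least multiple of $\gamma$ which is at least $r_{j-1}/(4s)$. Let $\mathcal M_j(a)$ be the set of $x\in a+\eta_j\mathbb Z^n$ which are supported in $\operatorname{supp}a$ and satisfy $\|x-a\|_\infty\le2r_j/\theta$. This set contains $a$ and has at most $(1+16sb/\theta)^s\le(3b^2)^s$ elements. Rounding towards $a$ costs at most $\eta_j-\gamma<r_{j-1}/(4s)$ per coordinate. This gives the following property.

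**(N)** Every $x\in\Gamma$ supported in $\operatorname{supp}a$ with $\|x-a\|_1\le2r_j/\theta$ is within $\ell_1$-distance $r_{j-1}/4$ of $\mathcal M_j(a)$.

We now define procedures $\mathcal D_j(G,a)$, $0\le j\le J$, whose *input point* $a$ is in $\Gamma_s$. Each procedure either stops the whole algorithm, or returns some $x\in\Gamma_s$ with $G(x)\le G(a)-r_j$.

**Procedure $\mathcal D_0(G,a)$.** Perform $\lceil p_0^{-1}\log(3L/\alpha)\rceil$ independent trials. If one succeeds, shrink the point found and return it. Otherwise stop the algorithm with output $a$.

**Procedure $\mathcal D_j(G,a)$, $j\ge1$.** Put $G'=G+\theta\|\cdot-a\|_1$. Let $x$ minimize $G'$ on $\mathcal M_j(a)$. As long as $G(x)>G(a)-r_j$, replace $x$ by $\mathcal D_{j-1}(G',x)$. Then return $x$.

**The algorithm.** Draw $z$ as in Lemma 4.1. If $|z|>\delta/2$, output $0$. Otherwise run $\mathcal D_J(G_{\rm top},0)$, where $G_{\rm top}(x)=f(z+x)+\lambda\|x\|_1$.

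Every function that occurs is admissible, since it carries at most $J$ penalties of slope $\theta$.

Inside $\mathcal D_j$ we always have $G(x)\le G'(x)\le G'(a)=G(a)$, and each completed call of $\mathcal D_{j-1}$ lowers $G'(x)$ by at least $r_{j-1}$. So each call has at most $b$ children. This alone gives only a bound of order $b^J$ on the number of calls. Sparsity gives much more.

**Lemma 5.1.** *Whatever the outcomes of the trials, the algorithm makes at most $L$ calls. The input point $w$ of every call satisfies $G_{\rm top}(w)\le G_{\rm top}(0)$.*

**Proof.** If $\mathcal D_{j-1}(G',x)$ is a child of $\mathcal D_j(G,a)$, then

$$G\le G',\qquad G'(x)\le G(a),\qquad \theta\|x-a\|_1=G'(x)-G(x)<r_j .$$

Now let $w$ be the input point of $\mathcal D_j(G,a)$ itself or of any of its descendants. Iterating these relations, we get

$$G(w)\le G(a),\qquad \|w-a\|_1\le\sum_{i\le j}r_i/\theta\le2r_j/\theta.\tag{5.1}$$

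This proves the second assertion.

Fix a call, with input point $w$, and consider the path leading to it from the root. Call the level $j$ *revised* if the path passes from a call $\mathcal D_j(G,a)$ to a child other than its first. We claim that for every revised level $j$, some coordinate of $w$ satisfies

$$\frac{r_{j-1}}{4s}\le|w_i|\le\frac{2r_j}\theta.\tag{5.2}$$

Let $x_1$ be the minimizer of $G'$ on $\mathcal M_j(a)$ chosen by that call. Let $x$ be the input point of the child on the path. At least one earlier child has returned, so $G'(x)\le G'(x_1)-r_{j-1}$. By (5.1) applied to the child,

$$G'(w)\le G'(x_1)-r_{j-1}.$$

Let $w^\circ$ be the restriction of $w$ to $\operatorname{supp}a$. By (5.1),

$$\|w^\circ-a\|_1+\|w-w^\circ\|_1=\|w-a\|_1\le2r_j/\theta .$$

Since $G'$ is 2-Lipschitz for $\|\cdot\|_1$, property (N) gives $G'(x_1)\le G'(w^\circ)+r_{j-1}/2$. Hence $G'(w^\circ)-G'(w)\ge r_{j-1}/2$, and

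$$r_{j-1}/4\le\|w-w^\circ\|_1\le2r_j/\theta .$$

As $w$ is $s$-sparse, the largest coordinate of $w-w^\circ$ satisfies (5.2). The claim is proved.

The ratio of the endpoints in (5.2) is $8sb/\theta\le b^2$, and raising $j$ by one multiplies both endpoints by $b$. So a given coordinate satisfies (5.2) for at most three values of $j$. Consequently at most $3s$ levels are revised.

A call is determined by its level, its revised levels, and the index of the child chosen at each revised level. There are at most $(J+1)(1+Jb)^{3s}$ possibilities. ∎

**Theorem 5.2.** *Let $0<\varepsilon\le\lambda\le1/2$, $\delta,\Delta>0$ and $0<\alpha\le1/2$, and let $\ell$ be given by (2.1). For every $f\in\mathcal F(n,\Delta)$ the algorithm uses at most*

$$(\ell/\varepsilon)^{C/\lambda^2}$$

*values of $f$. With probability at least $1-\alpha$, its output $x$ has the following properties:*

*(a) $x$ is $\lceil4/\lambda^2\rceil$-sparse and $f(x)+\lambda\|x\|_1\le f(0)+\delta$;*

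*(b) there are $y,y'\in B(x,\delta)$ with $d\big(0,\partial f(y)+\lambda\,\partial\|\cdot\|_1(y')\big)\le\varepsilon$.*

**Proof.** There are at most $L\le P^{Cs}$ calls. Each uses at most $P^{Cs}$ values, apart from those used by its children. This gives the stated count.

Suppose that $z$ is good. Then $G_{\rm top}(0)-\inf G_{\rm top}\le f(z)-\inf f\le\Delta+\delta<r_J$. So the root cannot return, and the algorithm stops in some call $\mathcal D_0(G,x)$.

By Lemma 5.1, every input point $w$ satisfies

$$f(z+w)+\lambda\|w\|_1\le f(z).$$

Since $|z|\le\delta/2$, this proves (a). It also gives $\lambda\|w\|_1\le\Delta+\delta$, so Proposition 4.2 is available in every call of $\mathcal D_0$.

The trials use fresh randomness. Conditionally on the past, a call of $\mathcal D_0$ with an improvable input point therefore stops with probability at most $\alpha/(3L)$. Hence, except with probability $\alpha/3$, the output is not improvable for the function $G$ of its call, and Proposition 2.2 gives (b). Lemma 4.1 completes the proof. ∎

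For fixed $\lambda$, the cost is polynomial in $1/\varepsilon$ and in $\ell$. Example 3 shows that one cannot require $y=y'$ in the stronger form $d(0,\partial(f+\lambda\|\cdot\|_1)(y))\le\varepsilon$.

**Corollary 5.3.** *Let $2<p\le\infty$, $0<\varepsilon\le1$, $\delta,\Delta>0$ and $0<\alpha\le1/2$. For every $f\in\mathcal F(n,\Delta)$, a $(\delta,\varepsilon)_p$-stationary point can be found with probability at least $1-\alpha$ from at most*

$$\Big(2\varepsilon^{-\mu/2}\log\frac{3n(1+\Delta/\delta)}\alpha\Big)^{C\varepsilon^{-\mu}}$$

*values of $f$.*

**Proof.** Apply Theorem 5.2 with both $\lambda$ and the accuracy equal to $\varepsilon^{\mu/2}/2$. By (b), some $x^*\in\partial f(y)$ has $\|x^*\|_\infty\le\varepsilon^{\mu/2}$. Since $|x^*|\le1$ and $1-2/p=2/\mu$, we get $\|x^*\|_p\le|x^*|^{2/p}\|x^*\|_\infty^{1-2/p}\le\varepsilon$. ∎

## 6. Lower bounds

We now build functions which force the pattern found in Lemma 5.1: there are many scales, and at most $m$ of them are being revised at any time.

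Define $F_{m,j}:\mathbb R^{N(m,j)}\to[0,\infty)$ recursively, writing $\rho_F$ for the distance to the zero set of $F$. If $m=0$ or $j=0$, there are no variables and $F_{m,j}=\rho_{F_{m,j}}=0$. For $m,j\ge1$, put

$$a=20^j,\qquad U=F_{m,j-1},\qquad V=F_{m-1,j-1}.$$

Order the variables as $x=(u,y,v)$, where $u$ and $v$ are the variables of $U$ and $V$, and $y\in\mathbb R$. Set

$$W(y,v)=\sqrt{(a-|y|)_+^2+V(v)^2},$$

$$F_{m,j}(x)=\min\Big\{W(0,0)+U(u),\ \ W(y,v)+\big(5\rho_U(u)-|y|\big)_+\Big\}.\tag{6.1}$$

Since $N(m,j)=N(m,j-1)+1+N(m-1,j-1)$, we have

$$N(m,j)=\sum_{i=1}^m\binom ji<2^j .$$

Each variable $x_i$ has a *threshold* $a_i\ge20$, namely the value of $a$ at the step where it was introduced. We write $x_{\le t}$ for $x$ with the coordinates after the $t$-th set to zero, and $x_{>t}=x-x_{\le t}$.

**Lemma 6.1.** *Let $m,j\ge1$, $F=F_{m,j}$ and $a=20^j$.*

*(a) $F$ depends on $x_i$ only through $\min(|x_i|,a_i)$, and $\sum a_i^2\le2a^2$. The zero set of $F$ is $\{x:\ |x_i|\ge a_i\text{ for }i\in I\}$, where $I$ is a set containing the last index.*

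*(b) $F\le F(0)\le2a$ and $F\le4\rho_F$.*

*(c) $F$ is 10-Lipschitz and directionally differentiable.*

*(d) If $F(x)>0$, there is an $m$-sparse unit vector $h$ with $F'(x;h)\le-1/2$.*

*(e) Suppose that $|x_{>t}|<1$. Then $F(x)=F(x_{\le t+2})$. If $t=0$, then $F(x)=F(x_{\le1})$. If $t<N(m,j-1)$, then $F(x)\ge a$.*

**Proof.** We argue by induction on $j$. Denote the two expressions in (6.1) by $F_1$ and $F_2$. By the induction hypothesis, or trivially when there are no variables,

$$U,\ V,\ \rho_U\le a/10,\qquad U\le4\rho_U,\qquad W\le W(0,0).$$

In particular $F_2=W$ when $|y|\ge a/2$.

(a) The dependence on the variables is clear from (6.1), and $\sum a_i^2\le a^2+4(a/20)^2$. Since $F_1>0$, the function $F$ vanishes exactly when $|y|\ge a$ and $V(v)=0$. This describes the zero set and gives $\rho_F^2=(a-|y|)_+^2+\rho_V^2$.

(b) Since $U\le4\rho_U$, we have $F(0)=F_1(0)$. So $F\le F_1\le F_1(0)=F(0)\le a+a/5$. If $|y|\le a/2$, then $F\le2a\le4\rho_F$. Otherwise $F\le W\le4\rho_F$.

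(c) Both $F_1$ and $W$ are 10-Lipschitz. On the slab $|y|\le a/2$, the derivative of $W$ with respect to the quantity $V$ is $V/W\le1/5$. There $F_2$ is Lipschitz in $u,y,v$ with respective constants $5,2,2$, hence jointly with constant $\sqrt{33}<10$. Off the slab $F_2=W$. Thus $F$ is 10-Lipschitz. Directional differentiability of Lipschitz maps is preserved by all the operations used.

(d) If $F_1(x)<F_2(x)$, then $U(u)>0$, since $U(u)=0$ would give $F_2=W\le F_1$. In this case we take the direction provided for $U$.

Otherwise $F(x)=F_2(x)$, and it is enough to decrease $F_2$. Let $e$ be a unit vector along the $y$-axis which increases $|y|$. If $|y|\le a/2$, then $F_2'(x;e)\le-(a-|y|)/W\le-1/2$.

If $|y|>a/2$, then $F_2=W>0$ near $x$. Put $c_1=(a-|y|)_+/W$ and $c_2=V/W$, and take $h=c_1e+c_2h_V$. Here $h_V$ is the $(m-1)$-sparse direction provided for $V$, and the second term is omitted if $c_2=0$. Then $|h|=1$ and $W'(x;h)\le-c_1^2-c_2^2/2\le-1/2$.

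(e) Put $N_U=N(m,j-1)$. Suppose first that $t<N_U$. Then $|(y,v)|<1$. The last coordinate of $u$ has modulus less than $1$, so $\rho_U(u)>19$ by (a). Therefore

$$F_2-F_1\ge-10+5\rho_U-1-4\rho_U>0 .$$

Thus $F=W(0,0)+U\ge a$ at $x$, and likewise at the truncations of $x$. All three assertions now follow from those for $U$.

Suppose next that $t\ge N_U$. Truncation at $t+2$ leaves $u$ and $y$ unchanged. It also leaves $V(v)$ unchanged: use the first assertion for $V$ if $t>N_U$, and the second if $t=N_U$. Finally, if $t=N_U=0$, then $j=1$ and there is only one variable. ∎

**Theorem 6.2.** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$ and $m\ge1$. Consider a randomized algorithm which makes*

$$Q<\frac12\Big(\frac{\log n}{9m}\Big)^m$$

*queries to a local oracle. Then there is $f\in\mathcal F(n,1)$, with $\min f=0$ and $f(0)\ge1/11$, such that:*

*(a) $\|x^*\|_p\ge m^{1/p-1/2}/44$ whenever $f(x)>0$, $x^*\in\partial f(x)$ and $2\le p\le\infty$;*

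*(b) with probability at least $2/3$, the output $x$ satisfies $f(x)\ge1/11$.*

**Proof.** Put $j=\lfloor(\log n)/8\rfloor$, $a=20^j$, $F=F_{m,j}$ and $N=N(m,j)$. For large $n$ we have $n\ge2N$ and $j-1\ge(\log n)/9$. Hence

$$2Q<N(m,j-1).$$

Indeed, for $m\le j-1$ use $\binom{j-1}m\ge((j-1)/m)^m$. For larger $m$ the hypothesis forces $Q=0$.

*The function.* Let $\Phi(w,R)=R\,F(w/R)$ for $R>0$. It is 10-Lipschitz in $w$. Almost everywhere,

$$\partial_R\Phi=F(w/R)-\langle\nabla F(w/R),w/R\rangle .$$

By Lemma 6.1(a), only the coordinates with $|w_i|/R\le a_i$ contribute to the last term. So $|\partial_R\Phi|\le2a+10\sqrt2\,a$, and $\Phi$ is $20a$-Lipschitz in $R$.

Let $\pi:\{1,\dots,N\}\to\{1,\dots,n\}$ be a uniform random injection. Put

$$x_\pi=(x_{\pi(1)},\dots,x_{\pi(N)}),\qquad R(x)=\frac{1+|x|/80}a,\qquad f(x)=\frac1{11}\Phi(x_\pi,R(x)).$$

The Lipschitz constant of $f$ is at most $(10+\frac14)/11$. Moreover $f\ge0$ and $1/11\le f(0)\le2/11$.

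*Proof of (a).* Let $f(x)>0$. Take the direction $h$ of Lemma 6.1(d) at $x_\pi/R(x)$, and place it in $\mathbb R^n$ by means of $\pi$. As $t\downarrow0$,

$$f(x+th)-f(x)\le\tfrac1{11}\big(-\tfrac t2+\tfrac t4\big)+o(t).$$

So every Fréchet subgradient $x^*$ at $x$ satisfies $1/44\le|\langle x^*,h\rangle|\le m^{1/2-1/p}\|x^*\|_p$. The resulting bound on $\|x^*\|_p$ passes to limits in the open set $\{f>0\}$. This proves (a). By Ekeland's principle $f$ has arbitrarily small subgradients, so $f$ vanishes somewhere.

*Proof of (b).* Fix the internal randomness of the algorithm. Define $f_t$ like $f$, with $(x_\pi)_{\le t}$ in place of $x_\pi$. It depends only on $\pi(1),\dots,\pi(t)$.

Run the algorithm, answering its $i$-th query $x^i$ according to $f_{2i}$, and call the output $x^{Q+1}$. Then $x^i$ depends only on $\pi(1),\dots,\pi(2i-2)$. Conditionally on these,

$$\mathbb E\,|(x^i_\pi)_{>2i-2}|^2\le\frac{N|x^i|^2}{n-N}\le\frac{2N(80a)^2}{n}R(x^i)^2 .$$

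By Markov's inequality, the inequalities

$$|(x^i_\pi)_{>2i-2}|<R(x^i),\qquad i=1,\dots,Q+1,\tag{6.2}$$

all hold except with probability $2(Q+1)N(80a)^2/n\le12800\cdot1600^j/n$. Since $\log1600<8$, this is at most $1/3$ for large $n$.

Assume (6.2). Each of these strict inequalities persists near $x^i$. By Lemma 6.1(e), $f=f_{2i}$ in a neighbourhood of $x^i$. So our run is the true run of the algorithm on $f$.

Since $2Q<N(m,j-1)$, the last assertion of Lemma 6.1(e) gives $f(x^{Q+1})\ge aR(x^{Q+1})/11\ge1/11$. Averaging over the internal randomness, we find one injection $\pi$ for which (b) holds. ∎

**Corollary 6.3.** *Fix $2<p\le\infty$, $0<\varepsilon\le1/100$ and $0<\delta\le1/12$. Then (1.3) holds for all sufficiently large $n$. The upper bound holds for the value oracle, and the lower bound for every local oracle.*

**Proof.** The upper bound follows from Corollary 5.3 with $\Delta=1$ and $\alpha=1/3$.

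For the lower bound, let $m$ be the largest integer less than $(44\varepsilon)^{-\mu}$. Then $m>\frac12(44\varepsilon)^{-\mu}$ and $\varepsilon<m^{1/p-1/2}/44$. For the function of Theorem 6.2, $f(x)\ge1/11$ implies $f>0$ on $B(x,\delta)$, so such a point $x$ is not $(\delta,\varepsilon)_p$-stationary. Hence $Q_p(n,\delta,\varepsilon)\ge\frac12(\log n/(9m))^m$, which gives the claim for large $n$. ∎

## 7. Metric inequality

We return to Example 1. We need the chain rule for approximate subdifferentials [12, 14]. It states that if $\varphi$ is Lipschitz on a Banach space $X$, $T:\mathbb R^n\to X$ is linear and $f(t)=\varphi(x_0+Tt)$, then $\partial f(t)\subset T^*\partial_A\varphi(x_0+Tt)$.

**Theorem 7.1.** *Let $h_1,\dots,h_n$ be given vectors of a Banach space $X$ such that*

$$\Big\|\sum t_ih_i\Big\|\le|t|\qquad\text{for all }t\in\mathbb R^n.\tag{7.1}$$

*Let $\varphi:X\to[0,\infty)$ be 1-Lipschitz. Let $x_0\in X$, $M\ge1$, $0<\delta\le\varphi(x_0)$ and $0<\alpha\le1/2$. Suppose that (1.2) holds at the points of $B(x_0,7M\varphi(x_0))$. Then from at most*

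$$\Big(3M\log\frac{6n\,\varphi(x_0)}{\alpha\delta}\Big)^{CM^2}$$

*values of $\varphi$ one finds a point $x$ which, with probability at least $1-\alpha$, satisfies*

$$d(x,\{\varphi=0\})\le\delta,\qquad\|x-x_0\|\le6M\varphi(x_0).$$

**Proof.** Put $Tt=\sum t_ih_i$ and $f(t)=\varphi(x_0+Tt)$. By (7.1), $f\in\mathcal F(n,\varphi(x_0))$. Apply Theorem 5.2 with $\lambda=\varepsilon=1/(3M)$. Let $t$ be its output, and put $x=x_0+Tt$.

By (a), $\|Tt\|\le\|t\|_1\le6M\varphi(x_0)$. By (b) and the chain rule, there are $x'\in B(x,\delta)$ and $x^*\in\partial_A\varphi(x')$ with

$$\max_i|\langle x^*,h_i\rangle|\le\frac2{3M}.$$

Since $x'\in B(x_0,7M\varphi(x_0))$, condition (1.2) forces $\varphi(x')=0$. ∎

When (1.2) holds for them, the theorem applies to $\varphi=\frac12(d(\cdot,S_1)+d(\cdot,S_2))$ for two closed sets, and to $\varphi=d(g(\cdot),S)$ for a system $g(x)\in S$ with $g$ 1-Lipschitz.

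**Remark.** The order $M^2$ of the exponent of $\log n$ cannot be lowered. The functions of Theorem 6.2 satisfy the hypotheses with $X=\mathbb R^n$, $h_i=e_i$, $x_0=0$, $\delta=1/12$ and $M=44\sqrt m$. For $n\ge n_0$ they require $\frac12(\log n/(9m))^m$ queries, even to a local oracle.

## 8. Complements.

Condition (7.1) cannot be weakened to $\|h_i\|\le1$. By [16, Theorem 2.1], for every local algorithm and all $Q,d$ there is a 1-Lipschitz $f$ on $\mathbb R^d$, with $f(0)-\inf f\le2$, which has two properties. Every point with a Clarke subgradient of norm at most $1/100$ is a global minimizer. With probability at least $1-2Qe^{-d/36}$, the first $Q$ iterates satisfy $f>\min f+1/100$.

Take $\varphi=f-\min f$, and let the $h_i$ form a $\frac12$-net of the unit sphere with $n\le5^d$ elements. Then (1.2) holds with $M=200$. Nevertheless, coming within $1/100$ of a zero of $\varphi$ with probability $2/3$ takes at least a constant times $n^{1/60}$ queries. So the cost is not polylogarithmic for every cone of the form (1.1); the geometry of the test vectors matters.

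Two questions remain open. For fixed $p$, the estimates (1.3) determine the exponent of $\log n$ only up to a constant factor, and we do not know its exact value. Nor do we know a description of all the norms on subgradients for which the complexity is polylogarithmic. Within the scale $\ell_p$, $1\le p\le\infty$, the answer is complete. By Corollary 5.3, by [17], and because $\|\cdot\|_p\ge|\cdot|$ for $p\le2$, the complexity on $\mathcal F(n,1)$ is polylogarithmic in $n$ for all fixed $\delta,\varepsilon$ exactly when $p>2$.
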